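# QUADRATIC ORDER CONDITIONS FOR SLIDING ALONG AN INTERFACE AND STABLE CHATTERING OF LIGHT RAYS IN THREE-DIMENSIONAL ANISOTROPIC MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal time problem for two smooth Riemannian media in $\mathbb R^3$ separated by a smooth surface, with no bound on the number of refractions. For an extremal that slides along the surface and mixes the two media, we obtain no-gap quadratic order conditions for a strong minimum: the Kelley coefficient must dominate an explicit expression in the curvatures of the surface. Suppose it does so strictly, and the surface is strictly convex for each medium in the direction in which that medium is used. Then fastest paths between points off the extremal, close to the ends of a short piece of it, enter and leave it through infinitely many transversal refractions. This happens for an open set of media, surfaces and endpoints. One example consists of two homogeneous media separated by a hyperbolic paraboloid.

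## 1. Introduction

Let a surface $S=\{x\in\mathbb R^3: g(x)=0\}$ separate two optical media $\Omega_1=\{g>0\}$ and $\Omega_2=\{g<0\}$, with metrics $F_i(x,v)=(G_i(x)v,v)^{1/2}$. For $x\in S$ let $E_i(x)$ be the ellipse $\{v\in T_xS: F_i(x,v)\le1\}$. Define the velocity sets

$$U(x)=\{v: F_i(x,v)\le 1\}\quad (x\in\Omega_i),\qquad U(x)=\operatorname{co}\big(E_1(x)\cup E_2(x)\big)\quad (x\in S).$$

Fermat's principle leads to

$$\text{Problem } P:\qquad \dot x\in U(x),\quad x(0)=a,\quad x(T)=b,\qquad T\to\min .$$

The standing assumptions are:

A1) $g\in C^\infty(\mathbb R^3)$, and $g'\ne0$ on $S$;

A2) the symmetric matrices $G_1,G_2$ are of class $C^\infty$ and uniformly positive definite on $\mathbb R^3$.

**Definition 1.1.** A *path* is a Lipschitz solution of the inclusion $\dot x\in U(x)$. It is *fastest* if it solves problem $P$ for its endpoints. It gives a *strong minimum* if some neighborhood of its image contains no faster path with the same endpoints.

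A time $t$ with $x(t)\in S$ is a *contact time*. An *excursion* is a piece of the path between two contact times with no contact time inside. A contact time is a *refraction* if the path passes from one medium to the other and is transversal to $S$ on both sides.

Dmitruk and Kaganovich [4] obtained quadratic order conditions for problems with intermediate constraints, and applied them to refraction by imposing $g(x(t_k))=0$ at a prescribed number of free times. In problem $P$ this number is not prescribed. The convex hull on $S$ describes a rapid alternation of the two media. It ensures that a solution exists and does not lower the infimum (see Section 2).

When the media are anisotropic, the ellipses may cross, and a new kind of extremal appears. Suppose that on an open set $O\subset S$ there is a smooth 1-form $\xi$ such that the line $\{v:\xi(x)v=1\}$ touches $E_1(x)$ and $E_2(x)$ at two different points $X_1(x)$ and $X_2(x)$. By the implicit function theorem, such a common tangent at one point of $S$ extends uniquely to nearby points. Put

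$$\omega=d\xi(X_1,X_2)=(\partial_{X_1}\xi)X_2-(\partial_{X_2}\xi)X_1,\qquad K=(X_1-X_2)\,\omega ,$$

where vector fields act on functions by differentiation.

**Definition 1.2.** A smooth embedded path $\Gamma:[0,T_0]\to O$ is a *sliding arc* if

$$\dot\Gamma=\theta_1X_1+\theta_2X_2,\qquad \theta_1,\theta_2>0,\quad \theta_1+\theta_2=1 .$$

It is a *sliding extremal* if, in addition, $\omega=0$ along $\Gamma$.

Issue from $x\in O$ the geodesic of $F_i$ with velocity $X_i(x)$. Its signed $F_i$-distance to $S$, counted positive in $\Omega_i$, has the form $-\frac12\kappa_i(x)t^2+O(t^3)$. If $\kappa_i>0$, short chords of $S$ with directions close to $X_i$ run inside $\Omega_i$. Along a sliding extremal define

$$R=K-\frac{\theta_1}{\theta_2^2}\,(\kappa_1^+)^2-\frac{\theta_2}{\theta_1^2}\,(\kappa_2^+)^2,\qquad \kappa^+=\max\{\kappa,0\}. \tag{1}$$

We determine when a sliding extremal is optimal and how other fastest paths join it.

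- The inequality $R\ge0$ is necessary for a strong minimum. The inequality $R>0$ is necessary and sufficient for a strong minimum with quadratic growth (Theorem 3.3).
- Let $R>0$ and $\kappa_1\kappa_2\ne0$ at a point of $\Gamma$. Take $a,b\notin\Gamma$ close enough to the ends of a short piece of $\Gamma$ near this point. Then every fastest path from $a$ to $b$ slides along $\Gamma$ for some time. Refractions accumulate at the moments of entry and exit if and only if both $\kappa_i$ are positive (Theorem 4.1).
- This chattering survives small smooth perturbations of the media, the surface and the endpoints (Theorem 4.2). For a suitable surface it occurs with any two homogeneous media for which $G_1-G_2$ is indefinite (Section 5).

The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. First order conditions in problem $P$

We write a point of $\overline\Omega_i$ near $S$ as $(q,y)$. Here $y\ge0$ is its $F_i$-distance to $S$, and $q\in\mathbb R^2$ are local coordinates of the nearest point of $S$. The functions $q,y$ are Lipschitz near $S$, and from each side they extend to a smooth chart across $S$. In these coordinates

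$$F_i^2=\dot y^2+(Q_i(q,y)\dot q,\dot q). \tag{2}$$

The geodesic equation for $y$ and the definition of $\kappa_i$ give

$$\ddot y=\tfrac12(\partial_yQ_i\,\dot q,\dot q),\qquad \kappa_i=-\tfrac12(\partial_yQ_i(q,0)X_i,X_i). \tag{3}$$

By (2), a path staying within distance $\varepsilon$ of a point $x\in S$ satisfies $\dot q\in(1+C\varepsilon)U(x)$. This has two consequences.

First, a uniform limit of paths is a path, by Filippov's convexity argument [5]. Hence problem $P$ has a solution.

Second, a piece of small duration $\tau$ with ends on $S$ can be replaced by two coordinate segments in $S$, one traversed in each medium, of total duration at most $\tau+O(\tau^2)$. Hence the optimal time equals the infimum over paths made of finitely many arcs, each of which uses a single medium.

Put $H_i(q,y,p)=\frac12(Q_i^{-1}(q,y)p,p)$ and $r_i=1-2H_i(q,0,p)$.

**Lemma 2.1 (Euler–Lagrange equation).** *Let a fastest path lie in the domain of the coordinates $(q,y)$. Then there exist a Lipschitz covector $p(t)$ and measurable $\chi_1,\chi_2\ge0$ with $\chi_1+\chi_2=1$ such that almost everywhere*

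$$\dot q=\sum_i\chi_i\,\partial_pH_i,\qquad \dot p=-\sum_i\chi_i\,\partial_qH_i . \tag{4}$$

*In $\Omega_i$ the path is a geodesic of $F_i$, with $\chi_i=1$ and $\dot y^2+2H_i=1$. At almost all contact times, $r_i\ge0$ and $\chi_ir_i=0$ for $i=1,2$.*

*Proof.* Freeze the function $y(t)$ and the side of $S$, and vary only $q$. With $A_i=Q_i^{-1/2}$ and controls $u_1,u_2\in\mathbb R^2$, minimize $\int L\,dt$ on a fixed interval with fixed ends, where

$$\begin{aligned}&\dot q=A_i(q,y(t))u_i, && L=(\dot y(t)^2+|u_i|^2)^{1/2} &&\text{if } x(t)\in\Omega_i,\\ &\dot q=A_1(q,0)u_1+A_2(q,0)u_2, && L=|u_1|+|u_2| &&\text{if } x(t)\in S.\end{aligned}$$

After a change of time, each process with $q$ close to the given one yields a path of duration arbitrarily close to $\int L\,dt$. The given path comes from a process with $L\le1$. So this process is locally optimal, and $L=1$ almost everywhere.

Apply the maximum principle for data measurable in $t$ [16, Theorem 6.2.1]. It gives $\lambda_0\ge0$ and a solution $p$ of the adjoint equation, not both zero, such that the control maximizes $p\dot q-\lambda_0L$ almost everywhere. The controls are unconstrained, so $\lambda_0=0$ would force $p=0$. Take $\lambda_0=1$.

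In $\Omega_i$ the maximum condition gives $u_i=A_ip$. At contact times it gives $|A_ip|\le1$ and $u_i=|u_i|A_ip$. Taking $\chi_i=|u_i|$ at contact times, we obtain (4) and the stated relations. In $\Omega_i$ the path is locally shortest, hence a geodesic. ∎

The continuity of $p$ is Snell's law. Note also that

$$r_i=\dot y^2\quad\text{at both ends of an excursion into }\Omega_i. \tag{5}$$

Now let $\Gamma$ be a sliding arc. Curves in $S$ that are $C^1$-close to it can be traversed in time $\int\xi$. If $\Gamma$ gives a strong minimum, the first variation of this integral vanishes. Then $d\xi=0$ along $\Gamma$, so $\Gamma$ is a sliding extremal.

Fix a sliding extremal $\Gamma$ and prolong it smoothly a little beyond its ends. At an end where $K\neq0$, we prolong it as a sliding extremal along the regular curve $\omega=0$. Take coordinates $q=(s,z)$ on $S$ in which $(s,z)$ is the point reached from $\Gamma(s)$ by the flow of $X_1-X_2$ in time $z$. Then $\partial_z=X_1-X_2$ and $\xi(\partial_z)=0$. Hence $\xi=(1+V)\,ds$ with $V(s,0)=0$, and $\omega=V_z/(1+V)$. Therefore

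$$V=\tfrac12K(s)z^2+O(z^3),\qquad X_i=\frac{\partial_s}{1+V}+\big(\alpha_i(s)+O(z)\big)\partial_z, \tag{6}$$

where $\alpha_1=\theta_2$ and $\alpha_2=-\theta_1$. In particular, $\theta_1\alpha_1+\theta_2\alpha_2=0$.

## 3. Quadratic order conditions for a sliding extremal

Near $\Gamma$ put $\rho=(z^2+y)^{1/2}$, and define the order of a path by

$$\gamma=\int_0^T\rho^2\,dt .$$

The integrand is equivalent to $\operatorname{dist}^2(x,\Gamma)+\operatorname{dist}(x,S)$, with $\Gamma$ prolonged as above.

We begin with variations that have many intermediate points.

**Lemma 3.1.** *Fix an interior point $x^0$ of $\Gamma$ and a natural number $N$. For small $\ell>0$ there is a path with the same endpoints as $\Gamma$, differing from it only in an $O(\ell)$-neighborhood of $x^0$, such that*

$$T-T_0=\frac{K+2NR}{6\theta_1\theta_2}\,\ell^3+O(\ell^4),\qquad \gamma\ge\frac{2N}{3\theta_1\theta_2}\,\ell^3+O(\ell^4).$$

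*The coefficients are taken at $x^0$, and the remainders may depend on $N$.*

*Proof.* Let $q(\tau)$, $0\le\tau\le d$, be an integral curve of $X_i$ crossing the strip $|z|\le\ell$ within distance $O(\ell)$ of $x^0$. Then $d=2\ell/|\alpha_i|+O(\ell^2)$. Lift it to $\overline\Omega_i$ by setting $y=\frac12\kappa_i^+\tau(d-\tau)$. By (2), (3) and (6), along the lifted curve

$$F_i-\frac{ds}{d\tau}=\tfrac12y'^2-\kappa_iy+\tfrac12Kz^2+O(\ell^3).$$

So its travel time exceeds the increment of $s$ by

$$\frac{d^3}{24}\big(K\alpha_i^2-(\kappa_i^+)^2\big)+O(\ell^4)=\frac{\ell^3}{3}\left(\frac{K}{|\alpha_i|}-\frac{(\kappa_i^+)^2}{|\alpha_i|^3}\right)+O(\ell^4).$$

A crossing with $i=1$ followed by one with $i=2$ starts and ends on the line $z=-\ell$. Up to $O(\ell^4)$, this pair has excess $R\ell^3/(3\theta_1\theta_2)$ and contributes $2\ell^3/(3\theta_1\theta_2)$ to $\int z^2dt$.

Leave $\Gamma$ at $x^0$ and move in $S$ along $X_2$ until $z=-\ell$. Perform $N$ such pairs of crossings, and return to $\Gamma$ in $S$ along $X_1$. The first and last arcs have total excess $K\ell^3/(6\theta_1\theta_2)+O(\ell^4)$. Along $\Gamma$ the excess is zero. Summing gives the result. ∎

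In the opposite direction, one function gives a lower bound for all nearby paths, whatever their set of contact times.

**Lemma 3.2.** *Let $R>0$ along $\Gamma$. Then in a neighborhood $W$ of $\Gamma$ there is a Lipschitz function $\Phi=s+O(\rho^3)$ such that every path in $W$ satisfies*

$$1-\frac{d}{dt}\Phi(x(t))\ge c\,(\rho^2+\dot y^2)\quad\text{a.e.} \tag{7}$$

*Proof.* Choose smooth functions $\beta_i(s)$ with $\alpha_i\beta_i$ slightly larger than $\kappa_i^+$. By (1), we can arrange that

$$\alpha_i\beta_i>\kappa_i,\qquad D:=K-\theta_1\beta_1^2-\theta_2\beta_2^2>0 .$$

For $m=\beta_2^2-\beta_1^2$ we have $K-m\alpha_i=\beta_i^2+D$ for both $i$. Put

$$\Phi=s+\tfrac16m(s)z^3-\beta_i(s)\,yz\quad\text{in }\overline\Omega_i .$$

The two expressions agree on $S$.

Take a point of $\overline\Omega_i$ and a velocity $(\dot q,\dot y)$ with $F_i\le1$. Let $w=\dot q-X_i$, and let $|\cdot|$ be the norm given by $Q_i(q,0)$. We have $|X_i|=1$ and $\xi=Q_i(q,0)X_i$. By (2) and (3),

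$$1-\xi\dot q=\tfrac12|w|^2+\tfrac12(1-|\dot q|^2)\ge\tfrac12|w|^2+\tfrac12\dot y^2-\kappa_i(s)y-C\rho^2(|w|+\rho).$$

By (6), $\dot s=1+O(|w|+\rho)$ and $\dot z=\alpha_i+O(|w|+\rho)$. Hence

$$\xi\dot q-\dot\Phi=\tfrac12(K-m\alpha_i)z^2+\beta_iz\dot y+\alpha_i\beta_iy+O\big(\rho^2(|w|+\rho)\big).$$

Add the two relations and use $C\rho^2|w|\le\frac12|w|^2+\frac12C^2\rho^4$. This gives

$$1-\dot\Phi\ge\tfrac12(\dot y+\beta_iz)^2+\tfrac12Dz^2+(\alpha_i\beta_i-\kappa_i)\,y-C\rho^3 .$$

For small $\rho$, the right side is at least $c(\rho^2+\dot y^2)$. This proves (7) off $S$.

At almost all contact times $\dot y=0$, and $\dot\Phi$ is the derivative of $s+\frac16mz^3$, which is linear in $\dot q$. The estimate just obtained holds for $\dot q\in E_1$ and for $\dot q\in E_2$. It therefore holds on their convex hull. ∎

The two lemmas lead to the following conditions.

**Theorem 3.3 (Quadratic order conditions for a sliding extremal).** *Let A1 and A2 hold, and let $\Gamma$ be a sliding extremal.*

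*a) If $\Gamma$ gives a strong minimum, then $R\ge0$ along $\Gamma$.*

*b) The inequality $R>0$ holds along $\Gamma$ if and only if, for some $c>0$, all paths with the same endpoints in some neighborhood of $\Gamma$ satisfy $T-T_0\ge c\gamma$. In this case $\Gamma$ gives a strict strong minimum.*

*Proof.* Suppose that $T-T_0\ge c\gamma$ for all nearby paths, where $c\ge0$. In Lemma 3.1 let $\ell\to0$ and then $N\to\infty$. We get $R\ge2c$ at interior points, and hence everywhere. This proves a) and one half of b).

If $R>0$, integration of (7) gives $T-T_0\ge c\gamma$. If moreover $T=T_0$, then $\rho\equiv0$ and $\dot s\equiv1$, so the path is $\Gamma$. ∎

**Remark 1.** If paths are confined to $S$, then $\Gamma$ is a singular extremal, of order one when $K\ne0$, and $K\ge0$ is the condition of Kelley [8]. The use of $d\xi$ for such extremals on a surface goes back to Miele [14]. For quadratic order conditions on singular arcs of smooth systems, see [2]. Lemma 3.2 is a verification argument in the manner of Krotov [9].

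The new feature is the pair of curvature terms in (1). Each excursion gains time by cutting a chord, and this gain has the same order as the loss measured by $K$. Section 5 gives an example with $K>0>R$.

## 4. Junction with a sliding extremal

**Theorem 4.1 (Structure of fastest paths).** *Let A1 and A2 hold, and let $x^0$ be an interior point of a sliding extremal $\Gamma$ with $R(x^0)>0$. There exist a neighborhood $B$ of $x^0$ and a number $M$ such that the following holds for every fastest path joining points $a,b\in B\setminus\Gamma$ with*

$$s(b)-s(a)>M\big(\rho(a)+\rho(b)\big). \tag{8}$$

*a) There are times $0<t_*<t^*<T$ such that the path slides along $\Gamma$ on $[t_*,t^*]$ and does not meet $\Gamma$ at other times.*

*b) Let $\kappa_1(x^0)>0$ and $\kappa_2(x^0)>0$. Then the contact times in $(0,t_*)$ form an infinite sequence $t_1<t_2<\dots$ tending to $t_*$, and each of them is a refraction. Moreover,*

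$$\frac{t_{k+2}-t_{k+1}}{t_k-t_{k-1}}\to\lambda_1\lambda_2,$$

*where $(\lambda_1,\lambda_2)$ is the unique solution in $(0,1)^2$ of*

$$\mu_1(1+\lambda_1^{-1})^2+\mu_2(1+\lambda_2)^2=4=\mu_2(1+\lambda_2^{-1})^2+\mu_1(1+\lambda_1)^2, \tag{9}$$

*and $\mu_i=\theta_i\kappa_i^2/(K\alpha_i^2)$ is taken at $x(t_*)$.*

*c) Let $\kappa_1(x^0)\kappa_2(x^0)\neq0$, with at least one factor negative. Then the path uses only one medium on some interval $(t_*-\varepsilon,t_*)$.*

*Assertions b) and c) also hold at $t^*$, with time reversed.*

*Proof.* Replace $\Gamma$ by a piece around $x^0$ on which $R>0$. If $B$ is small, all fastest paths between points of $B$ stay close to $x^0$, so Lemmas 2.1 and 3.2 apply. Reversal of time changes the signs of $\xi$ and $X_i$ and preserves $K$, $\theta_i$, $\kappa_i$. It therefore suffices to study the entry to $\Gamma$.

**Step 1: the path reaches $\Gamma$.** Define the *defect* of a piece of a path as its duration minus the increment of $\Phi$.

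A point with $\rho=\rho_0$ can be joined to $\Gamma$ with duration $O(\rho_0)$ and defect $O(\rho_0^3)$. First move with

$$\dot y=-\rho_0,\qquad \dot q=(1-C_0\rho_0^2)X_i$$

until $y=0$. This is admissible for a large constant $C_0$. Then move in $S$ until $z=0$, along $X_1$ if $z<0$ and along $X_2$ if $z>0$. Throughout the motion $\dot s=1+O(\rho_0^2)$ and $\Phi-s=O(\rho_0^3)$, which gives the estimate. There is a similar path from $\Gamma$ to the point.

Let $e(t,t')$ be the defect of our fastest path on $[t,t']$. Compare this piece with the path that goes to $\Gamma$, slides along it, and goes on to $x(t')$. Together with (7), this gives

$$c\int_t^{t'}(\rho^2+\dot y^2)\le e(t,t')\le C\big(\rho(t)^3+\rho(t')^3\big), \tag{10}$$

provided that $s(t')-s(t)\ge C_1(\rho(t)+\rho(t'))$ for a suitable constant $C_1$.

Put $\delta=\rho(a)+\rho(b)$ and take $M\ge C_1$. Then $e(0,T)\le C\delta^3$. Since $|(\rho^3)^{\boldsymbol\cdot}|\le C(\rho^2+\dot y^2)$, we have $\rho\le C\delta$ along the whole path. Consequently $s(t')-s(t)=t'-t+O(\delta^3)$. For large $M$ it follows that $T\ge M\delta/2$, and that (10) holds whenever $t'-t\ge T/3$.

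For $0\le t\le T/3$ put $I(t)=\int_t^{T-t}\rho^2$. By (10), $I\le C(-\dot I)^{3/2}$. So $I^{1/3}$ decreases at a rate of at least $c$ as long as it is positive. Since $I(0)\le C\delta^3$, the function $I$ vanishes by the time $C\delta$, which is less than $T/3$ for large $M$. Thus $\rho=0$ on $[T/3,2T/3]$.

Let $t_*$ be the first time at which $\rho=0$. Taking $t'=2T/3$ in (10), we get

$$J(t):=\int_t^{2T/3}\rho^2\le C\rho(t)^3=C(-\dot J)^{3/2},\qquad t\le T/3.$$

Hence $\rho=0$ on $[t_*,2T/3]$, and the defect there is zero, so $\dot s=1$. The same argument at the other end proves a). Integration of the last inequality also gives

$$t_*-t\le CJ(t)^{1/3}\le C\rho(t),\qquad 0\le t\le t_*. \tag{11}$$

**Step 2: an identity at contact times.** From now on $K,\theta_i,\alpha_i,\kappa_i$ denote the values at $x(t_*)$. On the sliding part, Lemma 2.1 gives $pX_i\le1$ and $p(\theta_1X_1+\theta_2X_2)=1$. Hence $p=\xi$ there, and $p(t_*)=(p_s,p_z)=(1,0)$.

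The functions $q,y,p$ have uniformly bounded Lipschitz constants. So $\partial_pH_i=X_i(x(t_*))+O(t_*-t)$ along the path. In $\Omega_i$ this gives

$$\dot z=\alpha_i+O(t_*-t),\qquad \ddot y=-\kappa_i+O(t_*-t). \tag{12}$$

By shrinking $B$, we make these remainders as small as we wish on all of $[0,t_*]$.

Let $t<t_*$ be a contact time and put $\tau=t_*-t$. On $[t,t_*]$ we have $z=O(\tau)$. Also $y=O(\tau^2)$, because $\ddot y$ is bounded on each excursion. Differentiating the identity $2H_i(q,0,\xi(q))=1$, we find

$$\partial_qH_i(q,0,\xi)=-\frac{\nabla V}{1+V}.$$

So (4) yields

$$\dot p=\frac{\nabla V}{1+V}+O\big(|p-\xi|+y\big).$$

Here $V_z=O(\tau)$, while $V$ and $V_s$ are $O(\tau^2)$. Gronwall's inequality gives $p-(1,0)=O(\tau^2)$. The first component of the equation then gives $p_s=1+O(\tau^3)$. Therefore, at the time $t$,

$$r_i=-2(p-\xi)X_i+O(\tau^4)=Kz^2-2\alpha_ip_z+O(\tau^3).$$

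Multiply by $\theta_i$ and add. The terms with $p_z$ cancel, and $\tau\le C|z|$ by (11). We obtain

$$\theta_1r_1+\theta_2r_2=Kz^2\big(1+O(\tau)\big)>0\qquad\text{at every contact time } t<t_*. \tag{13}$$

**Step 3: infinitely many refractions.** Let both $\kappa_i$ be positive. By (12), $y$ is strictly concave on each interval where it is positive.

Suppose that $y>0$ on an interval $(t_*-\varepsilon,t_*)$. Then $\dot y^2=1-2H_i\to0$ as $t\to t_*$. A strictly concave function with $y(t_*)=\dot y(t_*)=0$ is negative before $t_*$, a contradiction. So contact times accumulate at $t_*$.

Next we show that each contact time $t<t_*$ is isolated. By (13) we may suppose that $r_1(t)>0$, the other case being symmetric. By (5), an excursion into $\Omega_1$ of duration $d$ has $r_1\le Cd^2$ at its ends. Hence a small neighborhood of $t$ contains no whole excursion into $\Omega_1$. Also $\chi_1=0$ at almost all contact times in this neighborhood.

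Between any two contact times $t'<t''$ of this neighborhood we therefore have $\chi_2=1$. So this piece has $F_2$-length $t''-t'$, and $\dot q$ is close to $X_2$ on it. The short $F_2$-geodesic with the same ends then also has velocity close to $X_2$. By (3), the signed distance to $S$ is strictly concave along it. So the geodesic runs inside $\Omega_2$ and is a path. It is the unique $F_2$-shortest curve between its ends, and our fastest path must coincide with it. Thus the neighborhood contains at most two contact times.

The contact times in $(0,t_*)$ therefore form a sequence $t_k\uparrow t_*$. By strict concavity, $\dot y\neq0$ on both sides of $t_k$. If the path lay in the same medium on both sides, it would have a corner at $t_k$. The geodesic joining the points $x(t_k\pm\varepsilon)$ would then be shorter, and it would be a path, since $y\ge c\varepsilon-C\varepsilon^2>0$ along it. So every $t_k$ is a refraction.

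**Step 4: the ratios.** Let $i(k)$ be the medium used on $(t_{k-1},t_k)$. Put

$$d_k=t_k-t_{k-1},\qquad \zeta_k=z(t_k)\operatorname{sign}\alpha_{i(k)}.$$

Write $i=i(k)$. By (5) and (12), as $k\to\infty$,

$$\zeta_{k-1}+\zeta_k=|\alpha_i|d_k(1+o(1))>0,\qquad r_i=\tfrac14\kappa_i^2d_k^2(1+o(1))\ \text{ at } t_{k-1}\text{ and } t_k. \tag{14}$$

So (13) at $t_k$ becomes

$$\mu_{i(k)}(\zeta_{k-1}+\zeta_k)^2+\mu_{i(k+1)}(\zeta_k+\zeta_{k+1})^2=(4+o(1))\,\zeta_k^2 . \tag{15}$$

The inequality $R>0$ gives $\mu_1+\mu_2<1$.

Suppose that $\zeta_k\ge|\zeta_{k-1}|$ for some large $k$. Then $\zeta_k>0$, and the first term in (15) is at most $4\mu_{i(k)}\zeta_k^2$. The second term therefore exceeds $4\mu_{i(k+1)}\zeta_k^2$, so $\zeta_{k+1}>\zeta_k$. By induction the sequence increases from this point on, which contradicts $\zeta_k\to0$.

Hence $-\zeta_{k-1}<\zeta_k<|\zeta_{k-1}|$ for all large $k$. It follows that $\zeta_k>0$ and $l_k:=\zeta_k/\zeta_{k-1}\in(0,1)$ for all large $k$. Now (15) reads $l_k=\phi_{i(k)}(l_{k+1})+o(1)$, where

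$$\phi_1(l)=\left(\sqrt{\frac{4-\mu_2(1+l)^2}{\mu_1}}-1\right)^{-1}$$

and $\phi_2$ is obtained by exchanging the indices.

On $[0,1]$ the square root is concave, decreasing and larger than $2$. So $\phi_1$ and $\phi_2$ are convex increasing maps of $[0,1]$ into $(0,1)$. The same holds for $\phi_1\circ\phi_2$, which therefore has exactly one fixed point $\lambda_1$.

Along the indices with $i(k)=1$ we have $l_k=\phi_1(\phi_2(l_{k+2}))+o(1)$. Both the upper and the lower limit of this subsequence are thus fixed points, and it converges to $\lambda_1$. The remaining $l_k$ converge to $\lambda_2=\phi_2(\lambda_1)$. This pair is the unique solution of (9) in $(0,1)^2$. By (14), $d_{k+2}/d_k\to\lambda_1\lambda_2$, and b) is proved.

**Step 5: the other signs.** Let, say, $\kappa_2<0$. If contact times do not accumulate at $t_*$ from the left, c) is clear. Suppose that they do. By (12) there are no excursions into a medium with $\kappa_i<0$.

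If $\kappa_1>0$, consider an excursion into $\Omega_1$ close to $t_*$. At either end $r_1>0$. As in Step 3, no other excursion adjoins this end, and no short excursions accumulate at it. So the adjacent piece lies in $S$, with $\chi_2=1$ and $r_2=0$. By (5), (12) and (13), the increment $\Delta z$ over the excursion satisfies

$$\mu_1(\Delta z)^2=(4+o(1))z^2$$

at both ends. This is impossible, since $\mu_1<1$ and $|\Delta z|$ is at most twice the larger of the two values of $|z|$.

Thus the path lies in $S$ on some interval $(t_*-\varepsilon,t_*)$. There $\min(r_1,r_2)=0$ by Lemma 2.1, and $\max(r_1,r_2)>0$ by (13). By continuity one of the $r_i$ is positive on the whole interval, and the corresponding $\chi_i$ vanishes. This proves c). ∎

In case b), the restriction of the path to $[0,t_*]$ is itself a fastest path. It involves no sliding. It is an ordinary light ray that obeys Snell's law infinitely many times in a finite time.

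**Theorem 4.2 (Stability of chattering).** *Let A1 and A2 hold, and let $R,\kappa_1,\kappa_2$ be positive at an interior point $x^0$ of a sliding extremal. Fix a closed ball centered at $x^0$. Then there are nonempty open sets $B_1,B_2\subset\mathbb R^3$ with the following property. For all data satisfying A1 and A2 that are sufficiently $C^\infty$-close to $(g,G_1,G_2)$ on this ball, and all $a\in B_1$, $b\in B_2$, every fastest path from $a$ to $b$ has infinitely many refractions.*

*Proof.* By the implicit function theorem, $S$, $\xi$, $X_i$ and $\omega$ depend continuously on the data near $x^0$, together with their derivatives. Since $K(x^0)\ne0$, so does the curve $\omega=0$. Its tangent stays strictly between $X_1$ and $X_2$. It therefore remains a sliding extremal, with $R,\kappa_1,\kappa_2>0$. The functions $s$ and $\rho$ change uniformly little.

The constants in Lemma 3.2 and Theorem 4.1 depend only on bounds for finitely many derivatives of the data and the coordinate charts, and on the margins in the strict inequalities. Data outside the ball play no role, since a path that leaves it is too slow. Hence $B$ and $M$ can be chosen the same for all nearby data.

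Choose $a^0,b^0\in B\setminus\Gamma$ satisfying (8) for the original data, and take for $B_1,B_2$ small neighborhoods of these points. Theorem 4.1 b) then applies. ∎

**Remark 2.** Chattering of optimal controls was discovered by Fuller [6]. Its stability in spaces of sufficiently high dimension was shown by Kupka [10] and by Zelikin and Borisov [17]. The classical junction theorems [8, 13] exclude a simple jump of the control onto a singular arc of even order, but allow one for arcs of order one. Chattering is also known for state constraints of order three [15], and for Finsler norms outside the smooth strongly convex class [11].

The mechanism in Theorem 4.1 is different. The singular arc has order one, and the extremals inside each medium are smooth geodesics. Each chord overshoots the sliding extremal, because a longer chord gains more time.

**Remark 3.** Shortest paths for discontinuous metrics were studied in [7], and Snell's law for anisotropic media in [12]. Albrecht and Berg [1] proved that a Euclidean shortest path around an analytic obstacle has finitely many switch points.

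For control problems with two regions, Barles, Briani and Trélat [3] use the replication method of Dmitruk and Kaganovich. They assume that optimal trajectories consist locally of finitely many arcs, with arcs along the interface allowed. Theorem 4.2 and Section 5 show that this assumption fails on an open set of problems in $\mathbb R^3$, and that analytic data do not guarantee it.

Sliding arcs do not exist for isotropic media, such as those in the example of [4], because $E_1$ and $E_2$ are then concentric discs. Nor do they exist in the plane. We do not treat dimensions above three, or junctions at points where $R=0$ or $\kappa_1\kappa_2=0$.

## 5. Example

Let $G_1,G_2$ be constant, so that light moves along straight lines in each medium. Let $g=x_3-f(x_1,x_2)$, and use $q=(x_1,x_2)$ as coordinates on $S$. Denote by $\eta_i$ the value of $\partial F_i/\partial v_3$ at $X_i$.

The function $(q,v)\mapsto F_i(v,f'(q)v)-\xi(q)v$ is nonnegative and vanishes at $v=X_i(q)$. So its derivative in $q$ vanishes there, that is, $(\partial_w\xi)X_i=\eta_if''(w,X_i)$ for every $w$. Together with the definition of $\kappa_i$, this gives

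$$\omega=(\eta_2-\eta_1)\,f''(X_1,X_2),\qquad \kappa_1=\frac{f''(X_1,X_1)}{|g'|_1},\qquad \kappa_2=-\frac{f''(X_2,X_2)}{|g'|_2}, \tag{16}$$

where $|\cdot|_i$ is the norm dual to $F_i$.

**Proposition 5.1.** *Let $G_1,G_2$ be constant positive definite matrices. If $G_1-G_2$ is semidefinite, no surface carries a sliding arc. If it is indefinite, there is a cubic surface satisfying the assumptions of Theorem 4.2.*

*Proof.* In the first case one ellipse always contains the other. A common tangent then touches both at the same point.

In the second case, the planes on which $G_1-G_2$ is indefinite form a nonempty open set. In such a plane the ellipses cross and have a common tangent. The points of tangency differ, since the restriction of $G_1-G_2$ to the plane is nondegenerate.

Suppose that $G_1X_1=G_2X_2=\psi$. Then $\psi$ lies on the cone $(G_1^{-1}\psi,\psi)=(G_2^{-1}\psi,\psi)$, and the plane is spanned by $G_1^{-1}\psi$ and $G_2^{-1}\psi$. Such planes form a family of dimension at most one. We may therefore choose a plane with $G_1X_1\ne G_2X_2$.

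Take linear coordinates whose first two basis vectors are $X_1,X_2$. Then $h:=\eta_2-\eta_1\ne0$ for this plane. Put

$$f=\tfrac12(x_1^2-x_2^2)+\frac Nh\,x_1x_2(x_1-x_2).$$

By (16), at the origin $\omega=0$, and the $\kappa_i$ are positive and independent of $N$. The quantities $X_i$ and $\eta_i$ depend only on $f'$. Hence, at the origin,

$$X_1\omega=2N+O(1),\qquad X_2\omega=-2N+O(1)\qquad (N\to\infty).$$

For large $N$, the curve $\omega=0$ is therefore a sliding extremal near the origin. At the origin $\theta_i\to\frac12$ and $K=4N+O(1)$, so $R>0$. ∎

**Particular case.** A quadric is enough for suitable media. Let $S$ be the hyperbolic paraboloid $x_3=x_1x_2$, and let

$$F_{1,2}^2(v)=v_1^2+(v_2\mp v_1-\sigma v_3)^2+(v_3\mp v_1)^2,\qquad\sigma\in\mathbb R,$$

where the upper sign refers to the first medium.

At the origin we take $\xi=\sqrt2\,dx_1$. Then

$$X_{1,2}=\frac{(1,\pm1,0)}{\sqrt2},\qquad \eta_{1,2}=\mp\frac1{\sqrt2},\qquad |g'|_i=\sqrt2 .$$

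By (16), $\kappa_1=\kappa_2=1/\sqrt2$.

The rotation $(x_1,x_2,x_3)\mapsto(x_1,-x_2,-x_3)$ exchanges the media, preserves $\xi$ and reverses the orientation of $S$. Hence $d\xi=0$ along the $x_1$-axis. Near the origin this axis is a sliding extremal with $\theta_1=\theta_2=\frac12$.

To find $K$, consider the tangent vectors $(1,k,x_2)$ at the point $(0,x_2,0)$. On them

$$F_{1,2}=\big(n_{1,2}^2+(k\mp1-\sigma x_2)^2\big)^{1/2},\qquad n_{1,2}=\big(1+(x_2\mp1)^2\big)^{1/2}.$$

The graphs of these two functions of $k$ have a common tangent of slope $\sin\varphi$, where $\tan\varphi=(n_1-n_2)/2$. It touches them at $k_{1,2}=\pm1+\sigma x_2+n_{1,2}\tan\varphi$. Therefore

$$k_1+k_2=2\sigma x_2+\tfrac12(n_1^2-n_2^2)=2(\sigma-1)x_2 .$$

Since $X_i=(1,k_i,x_2)\cos\varphi/n_i$, formula (16) gives

$$\omega=(\eta_2-\eta_1)\frac{\cos^2\varphi}{n_1n_2}(k_1+k_2)=\sqrt2\,(\sigma-1)x_2+O(x_2^2).$$

At the origin $X_1-X_2=\sqrt2\,\partial_{x_2}$, so

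$$K=2(\sigma-1),\qquad R=2(\sigma-2).$$

If $1<\sigma<2$, the strict Kelley condition holds at the origin. Nevertheless, by Theorem 3.3, no segment of the sliding extremal containing the origin gives a strong minimum.

If $\sigma>2$, short segments near the origin give a strict strong minimum, and Theorems 4.1 b) and 4.2 apply. For an open set of endpoints, every fastest path consists of an infinite broken line, a segment of the axis, and a second infinite broken line.

By symmetry, $\lambda_1=\lambda_2=\lambda$ in (9). By (14), $\lambda$ is the limiting ratio of the travel times along consecutive links. At the origin $\mu_1=\mu_2=1/(2\sigma-2)$, and (9) reduces to

$$\lambda+\lambda^{-1}=\sqrt{8\sigma-7}-1 .$$

For $\sigma=4$ and entry points near the origin, the limiting ratio is thus close to $2-\sqrt3$.

## REFERENCES

[1] F. Albrecht and I. D. Berg, *Geodesics in Euclidean space with analytic obstacle*, Proc. Amer. Math. Soc., 113 (1991), 201–207.

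[2] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim., 2 (2012), 511–546.

[3] G. Barles, A. Briani and E. Trélat, *Value function for regional control problems via dynamic programming and Pontryagin maximum principle*, Math. Control Relat. Fields, 8 (2018), 509–533.

[4] A. V. Dmitruk and A. M. Kaganovich, *Quadratic order conditions for an extended weak minimum in optimal control problems with intermediate and mixed constraints*, Discrete Contin. Dyn. Syst., 29 (2011), 523–545.

[5] A. F. Filippov, *On certain questions in the theory of optimal control*, J. SIAM Control Ser. A, 1 (1962), 76–84.

[6] A. T. Fuller, *Relay control systems optimized for various performance criteria*, in "Automatic and Remote Control" (Proc. First IFAC Congress), Butterworths, London, 1961, 510–519.

[7] R. Giambò and F. Giannoni, *Minimal geodesics on manifolds with discontinuous metrics*, J. London Math. Soc., 67 (2003), 527–544.

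[8] H. J. Kelley, R. E. Kopp and H. G. Moyer, *Singular extremals*, in "Topics in Optimization" (ed. G. Leitmann), Academic Press, 1967, 63–101.

[9] V. F. Krotov, "Global Methods in Optimal Control Theory," Marcel Dekker, New York, 1996.

[10] I. Kupka, *The ubiquity of Fuller's phenomenon*, in "Nonlinear Controllability and Optimal Control" (ed. H. J. Sussmann), Marcel Dekker, 1990, 313–350.

[11] L. V. Lokutsievskiy and M. I. Zelikin, *Finsler and sub-Finsler geodesics with chattering*, arXiv:2505.24474.

[12] S. Markvorsen and E. Pendás-Recondo, *Snell's law revisited and generalized via Finsler geometry*, arXiv:2207.13515.

[13] J. P. McDanell and W. F. Powers, *Necessary conditions for joining optimal singular and nonsingular subarcs*, SIAM J. Control, 9 (1971), 161–173.

[14] A. Miele, *Extremization of linear integrals by Green's theorem*, in "Optimization Techniques" (ed. G. Leitmann), Academic Press, 1962, 69–98.

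[15] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), 85–99.

[16] R. B. Vinter, "Optimal Control," Birkhäuser, Boston, 2000.

[17] M. I. Zelikin and V. F. Borisov, "Theory of Chattering Control," Birkhäuser, Boston, 1994.
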